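# The Sample Complexity of Transfer Learning for Two-sample Testing in Noisy Latent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep two-sample test learns a feature on an auxiliary pair of distributions and applies a location test to a nearby target pair. We determine how much auxiliary data any test needs when the auxiliary populations are two fixed, compactly supported latent distributions, embedded in $\mathbb R^d$ by an unknown linear isometry and observed in standard Gaussian noise. The target pair is arbitrary, subject to a fixed total variation shift $\delta$ smaller than the auxiliary separation. Let the target sample size $n$ exceed a constant. Without shift, and for $n\le c\sqrt d$, the necessary and sufficient auxiliary sample size is of order $d/n^{1/m}$. For all but finitely many $\delta>0$, and for $n\log^4 n\le cd$, it is of order $d/(\log n)^{1/\ell}$. The constants depend on the latent distributions and on $\delta$. The exponents $m$ and $\ell$ are explicit and are determined by a hierarchy of latent subspaces indexed by rooted trees. Every value $\ell\in\{1,2,\dots,\infty\}$ occurs. One test attains these bounds without knowing the latent distributions or the shift, and it controls the type-1 error at every sample size.

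## 1 INTRODUCTION

Deciding whether two samples come from the same distribution is one of the oldest tasks in statistics. For high-dimensional data, a common approach is to learn a representation first and then compare the samples in that representation (Lopez-Paz and Oquab, 2017). Learning takes data, and many applications have few observations to spare.

Kirchler et al. (2020) proposed to learn the representation on a different, auxiliary task. Their consistency theorem asks that the $L_1$ shift between the tasks be smaller than the separation of the auxiliary populations. It is an asymptotic statement, and they point out that it offers no guidance for choosing the task. Three questions remain. How many auxiliary observations are needed? How far can a larger target sample reduce that number? Which properties of the auxiliary task decide the answer?

Known trade-offs between training and test sample sizes are polynomial. For Gaussian means without shift, $N$ training and $n$ test observations suffice once $Nn$ is of order $d$ (cf. Gerber and Polyanskiy, 2024). One might expect a small shift to change only the constants.

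We show that it changes the form of the trade-off. We study auxiliary tasks consisting of a low-dimensional signal in isotropic Gaussian noise. The two signal distributions are fixed and compactly supported but otherwise arbitrary, so they may describe clusters, curves or manifolds. Up to constants that depend on them and on the shift, the optimal auxiliary sample size is as follows.

| Shift | Target sample size | Auxiliary sample size |
|---|---|---|
| $\delta=0$ | $n_0\le n\le c\sqrt d$ | $d/n^{1/m}$ |
| $\delta>0$ below the separation, with finitely many exceptions | $n\ge n_0$, $n\log^4n\le cd$ | $d/(\log n)^{1/\ell}$ |

The second range is nearly the whole range of interest, because $Cd$ target observations suffice without any auxiliary data.

The exponent $\ell$ describes how deeply the useful directions are hidden. The class means can be estimated first. Weak knowledge of them gives weaker knowledge of further directions, and so on. We prove that directions at level $j$ of this hierarchy have posterior overlap at most of order $(N/d)^j+d^{-1/2}$. The exponent $\ell$ is the first level at which the visible separation exceeds the shift.

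The lower bounds apply to all tests, including those that fine-tune on the target data. The upper bounds are attained by the location statistic of Kirchler et al. with a new training step. For finite $\ell$, this test runs in polynomial time and needs only $o(d)$ auxiliary observations as $n$ grows.

## 2 PROBLEM STATEMENT & NOTATION

Fix distinct, compactly supported distributions $P_+,P_-$ on $\mathbb R^r$. For $t\in\{+,-\}$, write $\mathbb E_t$ for expectation over $S\sim P_t$. Let $\mathcal U$ be the set of $d\times r$ matrices with orthonormal columns. For an unknown $U\in\mathcal U$, the auxiliary distributions $p'$ and $q'$ are the laws of
$$
Z=US+G,\qquad G\sim\mathcal N(0,I_d),
$$
with $S\sim P_+$ and $S\sim P_-$, respectively, independent of $G$. Their separation $\epsilon=\frac12\|p'-q'\|_1>0$ depends on neither $U$ nor $d$.

We observe $N$ points from each of $p',q'$ and $n$ points from each of two target distributions $p,q$ on $\mathbb R^d$, all independent. The null hypothesis is $p=q$. The alternative is the transfer assumption of Kirchler et al.,
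$$
\|p-p'\|_1+\|q-q'\|_1\le2\delta,\qquad 0\le\delta<\epsilon. \tag{1}
$$
Nothing else is assumed about $p$ and $q$.

Let $N^*(n,d,\delta)$ be the least $N$ for which some test has both error probabilities at most $0.05$, uniformly over $U,p,q$. The test may depend on $P_\pm$ and $\delta$. Constants $c,C,n_0>0$ depend only on $P_\pm$ and $\delta$ unless stated otherwise. We use $1/\infty=0$.

**The hierarchy.** Consider finite rooted trees with a sign at every vertex, and let $|T|$ be the number of vertices. If the root of $T$ has sign $t$ and subtrees $T_1,\dots,T_k$, define recursively
$$
v_T=\mathbb E_t\Big[S\prod_{i=1}^k\langle v_{T_i},S\rangle\Big],\qquad V_j=\operatorname{span}\{v_T:|T|\le j\}.
$$
Thus $V_0=\{0\}$, and $V_1$ is spanned by the class means. The spaces increase and stabilize at some $V_\infty\subset\mathbb R^r$.

Let $G_0\sim\mathcal N(0,I_r)$ be independent of $S$. Let $\epsilon_j$ be the total variation distance between the two laws of the orthogonal projection of $S+G_0$ onto $V_j$. Then $0=\epsilon_0\le\epsilon_1\le\dots\le\epsilon_\infty\le\epsilon$. Define
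$$
\ell=\min\{j:\epsilon_j>\delta\},
$$
$$
m=\min\Big\{\sum_i|T_i|\ :\ \mathbb E_+\prod_i\langle v_{T_i},S\rangle\ne\mathbb E_-\prod_i\langle v_{T_i},S\rangle\Big\},
$$
where the second minimum is over finite lists of trees and $\min\emptyset=\infty$.

## 3 TWO-SAMPLE TESTING UNDER TRANSFER

We first describe the test. We then show that it controls the type-1 error and has optimal sample complexity.

### 3.1 Proposed Two-sample Test

Take two disjoint parts of size $n_1=\lfloor n/2\rfloor$ from each target sample. A scalar feature $\phi$ is built from the auxiliary data and the first parts. The statistic is computed on the second parts.

#### 3.1.1 Training Step

The Wick product $W(z;x_1,\dots,x_k)$ is the coefficient of $\lambda_1\cdots\lambda_k$ in $\exp(\langle x,z\rangle-|x|^2/2)$, where $x=\sum_i\lambda_ix_i$. It is linear in each $x_i$. For example,
$$
W(z;x_1,x_2)=\langle x_1,z\rangle\langle x_2,z\rangle-\langle x_1,x_2\rangle .
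$$

**Layers.** Fix a depth $j$. Form $\min(N,d)$ independent pairs $(Z^+,Z^-)\sim p'\otimes q'$, and take $j+1$ disjoint blocks of $N_0=\lfloor\min(N,d)/(j+1)\rfloor$ pairs. Process the trees with at most $j$ vertices in order of size. If $T$ has root sign $t$ and subtrees $T_1,\dots,T_k$, each pair defines a vector $\xi_T\in\mathbb R^d$ by
$$
\langle\xi_T,x\rangle=W(Z^t;x,\hat x_{T_1},\dots,\hat x_{T_k}).
$$
Let $\hat x_T$ be the average of $\xi_T$ over block number $|T|$.

**Output unit.** Suppose $\ell<\infty$ and take $j=\ell$. Choose a set $\mathcal T$ of trees with at most $\ell$ vertices whose vectors form a basis of $V_\ell$. Since $\epsilon_\ell>\delta$, there are $s>0$ and a real trigonometric polynomial $h(x)=\sum_\omega c_\omega e^{\mathrm i\langle\omega,x\rangle}$ on $\mathbb R^{\mathcal T}$ such that
$$
|h|\le1,\qquad(\mathbb E_+-\mathbb E_-)\,h\big((\langle v_T,S+G_0\rangle)_{T\in\mathcal T}\big)\ge2\delta+4s. \tag{2}
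$$
To obtain $h$, approximate the optimal classifier by a continuous function of compact support, periodize with a large period, and take a Fejér mean.

Draw $J\sim\operatorname{Poisson}(\lambda)$ with $\lambda=N_0/2$. If $J>N_0$, accept the null. Otherwise use the first $J$ pairs of the last block to form
$$
\Phi_\omega(z)=\prod_{k=1}^J\Big(1+\frac{\mathrm i}{\lambda}\sum_{T\in\mathcal T}\omega_T\langle\xi_T^{(k)},z\rangle\Big).
$$

**Gate.** Let $\mathcal B=\{z:|z|^2\le2d\}$. Pool the first parts of the target samples as $Z_1,\dots,Z_{2n_1}$, ignoring their labels. Set
$$
\hat K(z)=\frac1{n_1d^2}\sum_{i:Z_i\in\mathcal B}\langle z,Z_i\rangle^2,\qquad\chi(z)=\mathbb 1\{z\in\mathcal B,\ \hat K(z)\le n^{-1/2}\}.
$$
The feature is
$$
\phi(z)=\chi(z)\operatorname{Re}\sum_\omega c_\omega\Phi_\omega(z). \tag{3}
$$

**Two simpler features.** If $\delta=0$ and $m<\infty$, take $j=m$ and trees attaining the minimum that defines $m$, and use
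$$
\phi(z)=W(z;\hat x_{T_1},\dots,\hat x_{T_k}). \tag{4}
$$

If the relevant exponent is infinite, choose a real trigonometric polynomial $h$ on $\mathbb R^r$ with $|h|\le1$ and $(\mathbb E_+-\mathbb E_-)h(S+G_0)\ge2\delta+4s$ for some $s>0$. This is possible because $\epsilon>\delta$. Then maximize the empirical mean difference on the full auxiliary sample over
$$
\phi_A(z)=\mathbb 1_{\mathcal B}(z)\,h(A^\top z),\qquad A\in\mathcal U. \tag{5}
$$

#### 3.1.2 Test Statistic

Let $\bar\phi_X,\bar\phi_Y$ be the feature means on the second parts. Let $\hat\Sigma$ be the variance of the pooled $2n_1$ values, with denominator $2n_1-1$. The scalar version of the Deep Fisher Discriminant statistic of Kirchler et al. is
$$
\operatorname{DFDA}(\phi)=\frac{n_1}{2}\,\frac{(\bar\phi_X-\bar\phi_Y)^2}{\hat\Sigma},
$$
with value $0$ if $\hat\Sigma=0$. We reject when it exceeds a threshold $\tau\ge1$, by default $\tau=20$.

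#### 3.1.3 Discussion

Assumption (1) controls the means of bounded functions. The mean of the polynomial feature (4) has no such protection, and a small mass far from the origin can cancel its signal.

A realization of feature (3) also takes large values. However, its *expectation over the last auxiliary block* is bounded by one at every point. Since the target distributions do not depend on the auxiliary sample, the shift removes at most $2\delta$ of the expected signal. The price is a second moment of $\exp(C(d/N)^\ell)$, which the target sample must average out. The gate discards strongly aligned target points, on which the training noise would fail to average out.

### 3.2 Control of Type-1 Error

**Proposition 3.1.** *If $p=q$, the test rejects with probability at most $1/\tau$, whatever the auxiliary data.*

*Proof.* Given $\phi$, the $2n_1$ feature values are exchangeable. Over their permutations, the mean of $(\bar\phi_X-\bar\phi_Y)^2$ is $2\hat\Sigma/n_1$. Hence $\mathbb E\operatorname{DFDA}(\phi)\le1$, and Markov's inequality applies. ∎

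### 3.3 Sample Complexity

**Theorem 3.2 (with shift).** *In the model of Section 2, let $0<\delta<\epsilon$ and $\delta\notin\{\epsilon_1,\epsilon_2,\dots\}$. There are constants $c,C,n_0$ such that, for $n\ge n_0$ and $n\log^4n\le cd$,*
$$
\frac{c\,d}{(\log n)^{1/\ell}}\ \le\ N^*(n,d,\delta)\ \le\ \frac{C\,d}{(\log n)^{1/\ell}}.
$$
*If $d\ge n_0$ and $n\ge Cd$, then $N^*(n,d,\delta)=0$.*

At most $r-1$ values of $\delta$ are excluded.

*Sketch of proof (full proof in Appendices A.1–A.3).* The upper bound follows from exact formulas for the mean and covariance of $\Phi_\omega$.

For the lower bound, draw $U$ uniformly. Integration by parts on $\mathcal U$ shows that directions orthogonal to $V_{\ell-1}$ have posterior overlap $O((N/d)^\ell)$, up to sub-Gaussian fluctuations. We spend $\epsilon_{\ell-1}$ of the shift to erase the difference on $V_{\ell-1}$. An arbitrarily small further shift cancels all Hermite coefficients of the difference up to degree $L\asymp\log n$. The remaining coefficients cannot be detected unless the overlap is at least of order $1/L$. ∎

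**Theorem 3.3 (without shift).** *In the model of Section 2, there are constants $c,C,n_0$ such that, for $n_0\le n\le c\sqrt d$,*
$$
c\,d/n^{1/m}\ \le\ N^*(n,d,0)\ \le\ C\,d/n^{1/m}.
$$

*Sketch of proof (full proof in Appendices A.1, A.2 and A.4).* Feature (4) has constant signal and variance $O((d/N)^m)$. Conversely, the overlap bound limits the information about each target label to $O(((N+n)/d)^m+d^{-1/2})$. ∎

To compare the theorems, let $N=ad$ for a small fixed $a$, let $d\to\infty$, and suppose both exponents are finite. The required target sample size is $\Theta(a^{-m})$ without shift and $\exp(\Theta(a^{-\ell}))$ with shift.

In practice neither the shift nor the latent distributions are known. This affects only the constants.

**Corollary 3.4.** *There is one test of level $0.05$, not depending on $r$, $P_\pm$ or $\delta$, that attains all upper bounds in Theorems 3.2 and 3.3, with constants depending on $P_\pm$ and $\delta$.*

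*Proof.* The frequencies and coefficients of $h$ can be taken rational, so countably many training rules suffice. Enumerate them and run the $k$-th with threshold $20\cdot2^k$. A rule accepts if it cannot be run at the given sizes. Reject if any of the first $n$ rules rejects. Proposition 3.1 gives level $0.05$, and the power proofs in Appendix A.1 hold for every fixed threshold. ∎

The results have limits. The noise is isotropic Gaussian, and the constants are not uniform in $P_\pm$ or $\delta$. We do not determine the rate at the excluded values of $\delta$, or for $n$ between the orders $d/\log^4d$ and $d$. The upper bounds concern the features above and make no claim about networks trained by gradient descent.

## 4 RELATED WORK

**Training and Test Sample Sizes.** Gerber and Polyanskiy (2024) found polynomial trade-offs for likelihood-free testing, including a version robust to $L_2$ misspecification. Gerber et al. (2023) attained them, exactly or nearly, with classifiers. The case $m=1$ of Theorem 3.3 is the analogue of their product law, and we do not claim that law as new.

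**Auxiliary Information.** Aliakbarpour et al. (2024) test discrete distributions given an explicit prediction that is accurate in total variation. Lee et al. (2026) use unlabeled data in kernel two-sample tests. Chakraborty and Nandy (2026) obtain thresholds for transfer in high-dimensional clustering. To our knowledge, the auxiliary sample complexity under assumption (1) had not been determined, even for Gaussian means.

**Tolerant and Robust Testing.** Logarithmic gains from polynomial approximation, with matching lower bounds by moment matching, appear in Lepski et al. (1999), Valiant and Valiant (2011) and Wu and Yang (2016). Canonne et al. (2022) study the resulting price of tolerance on finite alphabets. Our logarithm has a related origin. Matching moments along a hidden direction is a method of Diakonikolas et al. (2017). They, and Canonne et al. (2023), also show that contamination can make mean testing require order $d$ observations. These works do not treat a trade-off with an auxiliary sample.

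**Hierarchical Feature Learning.** That learned directions unlock further ones is known from staircase and leap phenomena (Abbe et al., 2023; Troiani et al., 2025; Damian et al., 2025). Tree-indexed estimators are familiar from approximate message passing (Montanari and Wein, 2022). Those works mainly ask when a non-vanishing overlap is attainable. Our exponents are the orders at which the optimal overlaps vanish as $N/d\to0$.

**Techniques.** The product $\Phi_\omega$ is a Poisson estimator (see Beskos et al., 2006). Our overlap bound uses posterior replicas and the removal of one observation, as in the cavity method for spiked models (El Alaoui et al., 2020).

## 5 EXAMPLES

All rates below refer to the ranges of Theorems 3.2 and 3.3.

**Mean Shift.** Let $r=1$ and $S=\pm\theta$ with $\theta\ne0$. Then $\ell=m=1$. The auxiliary sample complexity is $d/n$ at $\delta=0$ and $d/\log n$ for every $0<\delta<\epsilon$.

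**Curves.** Let $A$ be uniform on $[0,1]$, and let $\pi_k$ be the Legendre polynomial of degree $k\ge1$ on that interval. Take $S=(A,\pm\pi_k(A))$. Orthogonality gives $V_1=\dots=V_k=\mathbb Re_1$, and a star with $k$ leaves gives $V_{k+1}=\mathbb R^2$. Hence $\ell=k+1$ for every $0<\delta<\epsilon$, while $m=2k+1$.

If the first coordinate of one class is translated slightly, then $0<\epsilon_1<\epsilon$. The exponent $\ell$ now jumps from $1$ to $k+1$ as $\delta$ crosses $\epsilon_1$.

**Centered Classes.** If both latent means vanish, as for XOR clusters or circles centered at the origin, then $V_\infty=\{0\}$. Both exponents are infinite, and order $d$ auxiliary observations are necessary.

**Comparing Tasks.** Take two laws on $\mathbb R$ with a common nonzero mean whose moments first differ at order four. This task has $(m,\ell)=(4,1)$, whereas the curve with $k=1$ has $(m,\ell)=(3,2)$. For large $n$, the curve needs less auxiliary data without shift and more with shift. A comparison of tasks made without shift can therefore give the wrong ranking for transfer.

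## A PROOF OF THEOREMS

Throughout, $B$ is a constant with $|S|\le B$ under both latent laws.

### A.1 Upper Bounds

In this subsection, constants may also depend on the fixed threshold $\tau$.

**Lemma A.1.** *Suppose $|\int\phi\,d(p-q)|\ge s$ and $\int\phi^2d(p+q)\le v$. If $ns^2\ge Cv$, the test rejects with probability at least $0.99$.*

*Proof.* By Chebyshev's inequality, $|\bar\phi_X-\bar\phi_Y|\ge s/2$ except with probability $4v/(n_1s^2)$. Also $\mathbb E\hat\Sigma\le v$, so $\hat\Sigma\le200v$ except with probability $0.005$. ∎

**Lemma A.2.** *Fix the depth $j$, put $\beta=d/\min(N,d)$, and suppose $N_0\ge1$ and $\beta^j\le d$. With probability at least $0.99$, all trees with $|T|\le j$ satisfy*
$$
|\hat x_T|^2\le C\beta^{|T|},\qquad|U^\top\hat x_T-v_T|^2\le C\beta^{|T|}/d .
$$
*On the same event, conditionally on the first $j$ blocks, a fresh pair satisfies*
$$
\mathbb E\xi_T=U\tilde v_T,\qquad|\tilde v_T-v_T|^2\le C\beta^{|T|}/d,\qquad\mathbb E\xi_T\xi_T^\top\preceq C\beta^{|T|-1}I \tag{6}
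$$
*for some $\tilde v_T\in\mathbb R^r$. Here $C$ also depends on $j$.*

*Proof.* If $Z$ has class $t$, the generating function of $W$ gives
$$
\mathbb EW(Z;x_1,\dots,x_k)=\mathbb E_t\prod_i\langle U^\top x_i,S\rangle. \tag{7}
$$
Moreover,
$$
\mathbb EW(Z;x_1,\dots,x_k)^2\le C_k\prod_i|x_i|^2. \tag{8}
$$
Indeed, $W$ is a finite sum of products of terms $\langle x_i,x_{i'}\rangle$ and $\langle x_i,Z\rangle$, and each moment of a unit projection of $Z$ is bounded.

Induct on $|T|$, conditioning on the blocks before block $|T|$. By (7), $\mathbb E\xi_T=U\tilde v_T$ with
$$
\tilde v_T=\mathbb E_t\Big[S\prod_i\langle U^\top\hat x_{T_i},S\rangle\Big].
$$
The vectors $U^\top\hat x_{T_i}$ are bounded because $\beta^j\le d$. Multilinearity and (8) now give (6).

The covariance of $\hat x_T$ is therefore at most $C\beta^{|T|}I/d$. Take its trace on $\mathbb R^d$ and on the range of $U$, and apply Markov's inequality. A union bound over the finitely many trees completes the induction. ∎

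**Theorem 3.2 for finite $\ell$.** Let $N\ge Cd/(\log n)^{1/\ell}$. In the stated range $n\le d$. All limits below are as $n\to\infty$, uniformly in the other parameters. The event $J>N_0$ has vanishing probability, so we may analyze (3) with an unlimited last block. Condition on the first $\ell$ blocks and assume the event of Lemma A.2.

*1. The gate.* The second moment matrices of $p'$ and $q'$ are at most $(1+B^2)I$. Thus $\int\hat K\,d(p'+q')\le C/d$ for every target sample. Markov's inequality and concentration of $|G|^2$ give
$$
(p'+q')(\chi=0)\le C\sqrt n/d\to0. \tag{9}
$$

Put $\nu=p+q$ and $Q=\int\chi(z)zz^\top d\nu$. Let
$$
K(z)=\mathbb E\hat K(z)=d^{-2}\int_{\mathcal B}\langle z,z'\rangle^2d\nu(z').
$$
For $z\in\mathcal B$ we have $\mathbb E|\hat K(z)-K(z)|\le Cn^{-1/2}$, since $\langle z,z'\rangle^2\le4d^2$ on $\mathcal B\times\mathcal B$. Hence
$$
\mathbb E\|Q\|_F^2/d^2\le\mathbb E\int\chi K\,d\nu\le Cn^{-1/2}. \tag{10}
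$$

*2. The expected signal.* Condition also on the gate. For i.i.d. integrable $A_k$ we have $\mathbb E\prod_{k\le J}(1+A_k)=e^{\lambda\mathbb EA_1}$. Therefore
$$
\mathbb E\phi(z)=\chi(z)\,h\big((\langle\tilde v_T,U^\top z\rangle)_{T\in\mathcal T}\big),
$$
which is bounded by one everywhere. Since $h$ is Lipschitz, (1), (2), (6) and (9) give
$$
\mathbb E\int\phi\,d(p-q)\ge4s-o(1).
$$

*3. The training noise.* Put $\zeta=\sum_T\omega_T\xi_T$ and $\Sigma_\omega=\mathbb E\zeta\zeta^\top/\lambda$. The same product formula gives
$$
\mathbb E\,\Phi_\omega(z)\overline{\Phi_\omega(z')}=\exp\big(\mathrm i\langle\mathbb E\zeta,z-z'\rangle+z^\top\Sigma_\omega z'\big).
$$
By (6), $\|\Sigma_\omega\|_{\mathrm{op}}\le\Lambda/d$ with $\Lambda=C_1\beta^\ell$. Taking $C$ and $n_0$ large ensures $e^{3\Lambda}\le n^{1/8}$. Then
$$
\begin{aligned}
\operatorname{Var}\Big(\int\chi\Phi_\omega\,d(p-q)\Big)
&\le e^{2\Lambda}\iint\chi(z)\chi(z')\,|z^\top\Sigma_\omega z'|\,d\nu\,d\nu\\
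&\le2e^{2\Lambda}\sqrt{\operatorname{tr}(\Sigma_\omega Q\Sigma_\omega Q)}
\ \le\ 2n^{1/8}\|Q\|_F/d .
\end{aligned}
$$
By (10), the expectation of the last expression over the gate tends to zero. Also $\mathbb E\int\phi^2d\nu\le Ce^{2\Lambda}\le Cn^{1/8}$.

So, with probability tending to one, the signal is at least $s$ and $\int\phi^2d\nu\le n^{1/4}$. Lemma A.1 finishes the proof.

**Theorem 3.3 for finite $m$.** If $N\ge Cd/n^{1/m}$, then $\beta^m\le\max(1,n/C^m)$, and $\beta^m/d\to0$. By Lemma A.2, (7) and (8), with probability $0.99$ feature (4) has mean difference bounded away from zero and second moment $O(\beta^m)$. Lemma A.1 applies once $C$ and $n_0$ are large.

**The remaining cases.** The functions (5) are fixed linear combinations of sines and cosines of $\langle A\omega,z\rangle$, restricted to $\mathcal B$, with $|A\omega|=|\omega|$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected uniform deviation of their empirical means by $C\sqrt{d/M}$, for $M$ observations from any distribution.

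For large $d$, the function $\phi_U$ has auxiliary mean difference at least $2\delta+3s$. If $N\ge Cd$, the empirical maximizer has auxiliary mean difference at least $2\delta+2s$ with probability $0.99$. By (1), its target mean difference is at least $2s$.

If $n\ge Cd$, train on the first parts of the target samples instead. The target mean difference of $\phi_U$ is at least $3s$, so that of the maximizer is at least $2s$ with probability $0.99$. Lemma A.1 applies in both cases. ∎

### A.2 Posterior Overlaps

Choose orthonormal coordinates on $\mathbb R^r$ adapted to the hierarchy. There are then weights $w_b\in\{1,2,\dots,\infty\}$ with $V_j=\operatorname{span}\{e_b:w_b\le j\}$ for finite $j$. For a multi-index $\alpha$, put $w(\alpha)=\sum_b\alpha_bw_b$, with $0\cdot\infty=0$.

Each $e_b$ of finite weight is a combination of vectors $v_T$ with $|T|\le w_b$. Hence $\mathbb E_t[SS^\alpha]\in V_{1+w(\alpha)}$ whenever $w(\alpha)$ is finite. It follows that
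$$
\mathbb E_t[S_bS^\alpha]\ne0\quad\Longrightarrow\quad w(\alpha)\ge w_b-1. \tag{11}
$$
In the same way, $\mathbb E_+S^\alpha\ne\mathbb E_-S^\alpha$ implies $w(\alpha)\ge m$.

Write $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$, and $H_\alpha$ for the monic Hermite polynomials on $\mathbb R^r$. An auxiliary observation of class $t$ has $\gamma_d$-density $f_t(U^\top z)$, where
$$
f_t(y)=\mathbb E_te^{\langle S,y\rangle-|S|^2/2}=\sum_\alpha\frac{\mathbb E_tS^\alpha}{\alpha!}H_\alpha(y).
$$
Call $g=\sum_\alpha g_\alpha H_\alpha$ *tame* if $|g_\alpha|\le C^{|\alpha|+1}/|\alpha|!$. For $U,U'\in\mathcal U$ with columns $u_b,u'_b$, define the overlaps $R_b=\langle u_b,u_b'\rangle$ and $R^\alpha=\prod_bR_b^{\alpha_b}$. Suprema over empty sets are zero.

**Lemma A.3.** *Let $\mu$ be a probability measure on $\mathcal U$, and let $F$ be a bounded map from $\mathcal U$ to a Euclidean space. Put*
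$$
A_g(z)=\int F(U)g(U^\top z)\,d\mu,\qquad\bar f_t(z)=\int f_t(U^\top z)\,d\mu.
$$
*Then*
$$
\|A_{H_\alpha}\|_{L_2(\gamma_d)}^2\le|\alpha|!\iint\langle F(U),F(U')\rangle R^\alpha\,d\mu\,d\mu. \tag{12}
$$
*For tame $g$,*
$$
\int\frac{|A_g|^2}{\bar f_t}\,d\gamma_d\le C\iint|\langle F(U),F(U')\rangle|\sup_{\alpha:g_\alpha\ne0}|R^\alpha|\,d\mu\,d\mu. \tag{13}
$$

*Proof.* The function $H_\alpha(U^\top z)$ is the Wick polynomial of the tensor $\bigotimes_bu_b^{\otimes\alpha_b}$. The Wick polynomial of a tensor of order $k$ has squared $L_2$ norm at most $k!$ times the squared norm of the tensor. This gives (12).

Jensen's inequality gives $\bar f_t(z)\ge e^{\langle x,z\rangle-B^2/2}$ for some $|x|\le B$. By Cauchy–Schwarz, the left side of (13) is at most $C\|A_g\|_4^2$. Gaussian hypercontractivity states that $\|A\|_4\le3^{k/2}\|A\|_2$ for polynomials of degree $k$ (Janson, 1997, Chapter 5). It extends to vector values by Minkowski's inequality. Apply it to each $A_{H_\alpha}$, use (12), and note that $\sum_\alpha|g_\alpha|3^{|\alpha|/2}\sqrt{|\alpha|!}\le C$. ∎

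**Proposition A.4.** *Give the embedding the uniform prior on $\mathcal U$. Let $\mathcal D$ consist of $M=ad$ auxiliary observations with any fixed class labels, and let $U,U'$ be independent draws from the posterior. For $j\in\{1,2,\dots,\infty\}$, put*
$$
\Gamma_j=\sup\{|R^\alpha|:w(\alpha)\ge j\}.
$$
*If $a\le c$, then for all $k\ge1$,*
$$
\|\Gamma_j\|_k\le C\big(a^j+\sqrt{k/d}\big).
$$
*The norm averages over the data and both draws, $C$ may depend on $j$, and $a^\infty=0$.*

*Proof.* Let
$$
\Psi_b=\sup\{|R^\alpha|:\mathbb E_t[S_bS^\alpha]\ne0\text{ for some }t\}.
$$
Write $\mathbb E^{(i)}$ for the expectation when both draws come from the posterior without observation $i$. Fix $b$ and an even $k\ge2$, and put
$$
\rho=\|R_b\|_k,\qquad\psi=\max_i(\mathbb E^{(i)}\Psi_b^k)^{1/k}.
$$
Since $\mathbb ER_b^k=\mathbb E|\mathbb E[u_b^{\otimes k}\mid\mathcal D]|^2$, Jensen's inequality gives
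$$
\mathbb E^{(i)}R_b^k\le\mathbb ER_b^k. \tag{14}
$$
We first prove
$$
\rho\le C\big(\sqrt{k/d}+a\psi\big). \tag{15}
$$
We may assume $\rho>\sqrt{k/d}$, so that $\rho^k\ge(k/d)^{k/2}\ge e^{-d}$.

*1. Integration by parts.* For $x\in\mathbb R^d$ and a smooth function $\Theta$ on $\mathcal U$,
$$
(d-1)\int\langle x,u_b\rangle\,\Theta\,dU=\int D\Theta(U)\big[(xu_b^\top-u_bx^\top)U\big]\,dU. \tag{16}
$$
To see this, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$ and put $A_i=x\mathbf e_i^\top-\mathbf e_ix^\top$. By rotation invariance, the derivative of $\langle\mathbf e_i,u_b\rangle\Theta$ along $A_iU$ integrates to zero. Sum over $i$ and use $\sum_i\langle\mathbf e_i,A_iu_b\rangle=-(d-1)\langle x,u_b\rangle$.

Apply (16) with $x=u_b'$ and $\Theta=R_b^{k-1}\prod_if_{t_i}(U^\top Z_i)$. Normalize the posterior and average over $U'$ and $\mathcal D$. This gives
$$
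(d-1)\mathbb ER_b^k=(k-1)\mathbb E[R_b^{k-2}(1-R_b^2)]+\mathbb E[R_b^{k-1}\langle u_b',\Xi_1-\Xi_2\rangle],
$$
where
$$
\Xi_1=\sum_iZ_i\,\frac{\partial_bf_{t_i}}{f_{t_i}}(U^\top Z_i),\qquad
\Xi_2=\sum_i\sum_{b'=1}^ru_{b'}\,\frac{y_b\partial_{b'}f_{t_i}}{f_{t_i}}(U^\top Z_i).
$$
For $\iota=1,2$, put $E_\iota^2=\mathbb E|\mathbb E[u_b^{\otimes(k-1)}\otimes\Xi_\iota\mid\mathcal D]|^2$. Conditional independence of the two draws and Cauchy–Schwarz yield
$$
(d-1)\rho^k\le k\rho^{k-2}+\rho^{k/2}(E_1+E_2). \tag{17}
$$

*2. Removing one observation.* Let $\mu$ be the posterior without $Z_i$. Given the other observations, $Z_i$ has density $\bar f_{t_i}$. By Bayes' rule,
$$
\mathbb E\Big|\mathbb E\Big[F(U)\frac{g}{f_{t_i}}(U^\top Z_i)\,\Big|\,\mathcal D\Big]\Big|^2=\mathbb E\int\frac{|A_g|^2}{\bar f_{t_i}}\,d\gamma_d, \tag{18}
$$
so (13) applies to the left side.

For $E_1$, take $F=u_b^{\otimes(k-1)}$ and $g=\partial_bf_{t_i}$. This $g$ is tame, with coefficients $\mathbb E_{t_i}[S_bS^\alpha]/\alpha!$. Call the conditional expectation in (18) $\zeta_i$. Then $|\zeta_i|\le B$, and (13), (14) and Hölder's inequality give $\mathbb E|\zeta_i|^2\le C\rho^{k-1}\psi$.

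Let $\mathbf Z$ be the data matrix. Its signal part has operator norm at most $B\sqrt M$. The norm of its Gaussian part exceeds $2\sqrt d+u$ with probability at most $e^{-u^2/2}$. Hence $\mathbb E(\|\mathbf Z\|_{\mathrm{op}}^2-Cd)_+\le e^{-d}$ for large $C$, and
$$
E_1^2\le\mathbb E\Big[\|\mathbf Z\|_{\mathrm{op}}^2\sum_i|\zeta_i|^2\Big]\le CdM\rho^{k-1}\psi+B^2M\rho^k.
$$

For $E_2$, take $F=u_b^{\otimes(k-1)}\otimes u_{b'}$ and
$$
g=y_b\partial_{b'}f_{t_i}=\partial_b\partial_{b'}f_{t_i}+(y_b-\partial_b)\partial_{b'}f_{t_i}.
$$
Recall that $(y_b-\partial_b)H_\alpha=H_{\alpha+e_b}$. So $g$ is tame, and $g_\alpha\ne0$ requires $\mathbb E_{t_i}[S_bS^{\alpha+e_{b'}}]\ne0$ or $\alpha_b\ge1$. In either case $|R_{b'}R^\alpha|\le\Psi_b+|R_b|$. The triangle inequality over $i$ and $b'$ gives
$$
E_2^2\le CM^2(\rho^{k-1}\psi+\rho^k).
$$

Substituting in (17) and dividing by $(d-1)\rho^k$, we obtain
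$$
1\le\frac{2k}{d\rho^2}+C\sqrt{a\psi/\rho}+Ca.
$$
For small $a$, this proves (15).

*3. Solving the recursion.* Let $j$ be finite. Put $\bar w_b=\min(w_b,j)$ and $X=\max_b|R_b|^{1/\bar w_b}\le1$. Since $\sum_b\alpha_b\bar w_b\ge\min(w(\alpha),j)$, we have $\Gamma_j\le X^j$. By (11), also $\Psi_b\le X^{\bar w_b-1}$.

Let $K$ be a positive multiple of $2\cdot j!$, and put
$$
x=\max_b\big(\mathbb ER_b^{K/\bar w_b}\big)^{1/K}\le1.
$$
By (14), $\mathbb EX^K$ and all $\mathbb E^{(i)}X^K$ are at most $rx^K$. Apply (15) to a maximizing $b$ with $k=K/\bar w_b$. This gives
$$
x^{\bar w_b}\le C\sqrt{K/d}+Ca\,x^{\bar w_b-1}.
$$
Thus either $x\le2Ca$, or $x^j\le x^{\bar w_b}\le2C\sqrt{K/d}$. In both cases,
$$
\|\Gamma_j\|_{K/j}\le rx^j\le C\big(a^j+\sqrt{K/d}\big).
$$
For general $k\ge1$, take the least admissible $K\ge jk$.

Finally let $j=\infty$. Then $\Gamma_\infty=\max\{|R_b|:w_b=\infty\}$, and (11) gives $\Psi_b\le\Gamma_\infty$ for these $b$. For even $k$, apply (15) to the one with the largest $\|R_b\|_k$. By (14), $\psi\le r\rho$, so the term $Ca\psi$ can be absorbed when $a$ is small. ∎

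### A.3 Lower Bound in Theorem 3.2

Put $V=V_{\ell-1}$ and $\eta=(\delta-\epsilon_{\ell-1})/2$, with $\infty-1=\infty$. The hypotheses on $\delta$ give $\eta>0$. Let $L=\lceil2\log_2n\rceil$. Densities and norms on $\mathbb R^r$ are taken with respect to $\gamma_r$.

**1. Erasing the difference on $V$.** Let $f_t^V$ be the conditional expectation of $f_t$ given the coordinates in $V$, and put
$$
g_t=f_t\,\frac{f_+^V+f_-^V}{2f_t^V}.
$$
These are probability densities with the same marginal on $V$, and $\|g_t-f_t\|_1=\epsilon_{\ell-1}$. They are bounded by $Ce^{C|y|}$, so they lie in $L_2$.

Every nonzero Hermite term of $g_+-g_-$ involves a coordinate $b$ with $w_b\ge\ell$. We can therefore fix a finite sum, independent of $n$ and $d$,
$$
\Delta_0=\sum_{(\alpha,b)}c_{\alpha b}H_{\alpha+e_b},\qquad w_b\ge\ell,\qquad\|\Delta_0-(g_+-g_-)\|_1\le\eta.
$$

**2. Cancelling low degrees.** Bernstein's inequality states that a polynomial $\pi$ of degree at most $L$ satisfies $|\pi'(0)|\le L\sup_{[-1,1]}|\pi|$. Rescale and apply the Hahn–Banach and Riesz theorems. For every $\kappa\ge1$, this gives a signed measure $\sigma$ on $[-\kappa L,\kappa L]$, of total variation at most $1/\kappa$, with moments
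$$
\sigma_j=\int s^jd\sigma=\mathbb 1\{j=1\}\qquad(0\le j\le L).
$$

The translate of the signed measure $H_\alpha\gamma_r$ by $se_b$ has density
$$
H_{\alpha,b,s}=\sum_{j\ge0}\frac{s^j}{j!}H_{\alpha+je_b}.
$$
Its $L_1$ norm does not depend on $s$. We will use the elementary bounds
$$
(|\alpha|+j)!\le C2^jj!,\qquad\sum_{j\ge0}x^j/\sqrt{j!}\le\sqrt2\,e^{x^2}\quad(x\ge0). \tag{19}
$$
They show that $\|H_{\alpha,b,s}\|_2\le Ce^{2s^2}$. Define
$$
\Delta=\Delta_0-\sum_{(\alpha,b)}c_{\alpha b}\int H_{\alpha,b,s}\,d\sigma(s)
=-\sum_{(\alpha,b)}c_{\alpha b}\sum_{j>L}\frac{\sigma_j}{j!}H_{\alpha+je_b}. \tag{20}
$$
Fix $\kappa$, independent of $L$, so large that $\|\Delta-\Delta_0\|_1\le\eta$.

The function $D=\Delta-(g_+-g_-)$ has mean zero. Its positive and negative parts $D_\pm$ have a common mass $\theta\le\eta$. So
$$
\tilde f_\pm=(g_\pm+D_\pm)/(1+\theta)
$$
are probability densities, and
$$
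\|\tilde f_\pm-f_\pm\|_1\le\epsilon_{\ell-1}+2\eta=\delta,\qquad
\tilde f_+-\tilde f_-=\frac{\Delta}{1+\theta},\qquad
\|\tilde f_\pm\|_2\le e^{CL^2}. \tag{21}
$$

Draw $U$ uniformly. Under the alternative, let $p$ and $q$ have $\gamma_d$-densities $\tilde f_+(U^\top z)$ and $\tilde f_-(U^\top z)$. They satisfy (1). Under the null, let both have density $\tilde f_+(U^\top z)$. We show that the two resulting laws of the data are within total variation $1/2$.

**3. The target data leave the overlap small.** Put $\rho=1/(16e\kappa^2L)$, and suppose $N\le cd/(\log n)^{1/\ell}$ and $n\log^4n\le cd$. For small $c$, Proposition A.4 gives $\|\Gamma_\ell\|_k\le\rho/2$ at some $k\asymp d\rho^2$. Hence, for the posterior $\mu$ given the auxiliary data,
$$
\Pr(\Gamma_\ell>\rho)\le e^{-c_1d/L^2},
$$
where $c_1$ does not depend on $c$.

Now add $2n-1$ target observations, each with a prescribed density $\tilde f_\pm(U^\top z)$. Let $\mathcal L_U$ be their joint density with respect to $\gamma=\gamma_d^{\otimes(2n-1)}$. Write $\widetilde\Pr$ for probabilities involving two draws from the enlarged posterior $\tilde\mu$. Put
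$$
\bar{\mathcal L}=\int\mathcal L_U\,d\mu,\qquad
\mathcal A=\iint\mathbb 1\{\Gamma_\ell>\rho\}\,\mathcal L_U\mathcal L_{U'}\,d\mu\,d\mu\le\bar{\mathcal L}^2.
$$
By (21), $\int\mathcal L_U\mathcal L_{U'}\,d\gamma\le e^{CnL^2}$. Therefore
$$
\widetilde\Pr(\Gamma_\ell>\rho)=\mathbb E\int\frac{\mathcal A}{\bar{\mathcal L}}\,d\gamma
\le\mathbb E\int\sqrt{\mathcal A}\,d\gamma
\le\exp\Big(CnL^2-\frac{c_1d}{2L^2}\Big). \tag{22}
$$

**4. Indistinguishability.** Pass from the null to the alternative by changing the law of the observations in the second target sample one at a time. Two consecutive laws have total variation distance at most
$$
\mathbb E\Big\|\int\Delta(U^\top z)\,d\tilde\mu\Big\|_{L_2(\gamma_d)},
$$
where $\tilde\mu$ is the posterior given all other observations. For each term of (20) we have $|R^{\alpha+je_b}|\le\Gamma_\ell^j$ and $|\sigma_j|\le(\kappa L)^j$. By (12) with $F=1$, (19) and Jensen's inequality, this distance is at most
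$$
C\sum_{j>L}\frac{(2\kappa L)^j}{\sqrt{j!}}\Big(\rho^{j/2}+\widetilde\Pr(\Gamma_\ell>\rho)^{1/2}\Big).
$$
For $j>L$ we have $j!\ge(L/e)^j$, so $(2\kappa L)^j\rho^{j/2}/\sqrt{j!}\le2^{-j}$. Use (19) and (22) for the other term, and sum over the $n$ steps. The total distance is at most
$$
Cn2^{-L}+Cn\exp\Big(CnL^2-\frac{c_1d}{4L^2}\Big).
$$
This is below $1/2$ when $n\ge n_0$ and $n\log^4n\le cd$, for large $n_0$ and small $c$. The two error probabilities of any test then sum to at least $1/2$. ∎

### A.4 Lower Bound in Theorem 3.3

Draw $U$ uniformly. Besides the auxiliary data, draw $4n$ points $Z_i$ with independent uniform labels $t_i\in\{\pm1\}$. Under the alternative, $Z_i$ has law $p'$ or $q'$ according to its label. Under the null, it has law $(p'+q')/2$ regardless of its label. Both labels occur at least $n$ times with probability at least $1-1/n$. So it suffices to show that these two experiments are within total variation $1/2$.

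The auxiliary data and the unlabeled points have the same joint law in both experiments. Under the null, the labels are independent of them. The Kullback–Leibler divergence of the alternative from the null is therefore $4n\log2$ minus the conditional entropy of the labels.

Conditioning reduces entropy, and a sign with mean $x$ has entropy at least $\log2-x^2$. Hence
$$
\mathrm{KL}\le\sum_{i=1}^{4n}\mathbb E\big(\mathbb E[t_i\mid\text{all data except }t_i]\big)^2
=\sum_{i=1}^{4n}\mathbb E\int\frac{(\bar f_+-\bar f_-)^2}{2(\bar f_++\bar f_-)}\,d\gamma_d .
$$
In the $i$-th term, $\bar f_\pm$ are formed from the posterior given the other $2N+4n-1$ labeled observations.

The function $f_+-f_-$ is tame, and its nonzero coefficients have $w(\alpha)\ge m$. By (13) with $F=1$, and Proposition A.4 applied conditionally on the other labels,
$$
\mathrm{KL}\le Cn\Big[\Big(\frac{2N+4n}{d}\Big)^m+d^{-1/2}\Big].
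$$
If $n\le c\sqrt d$, then $n/d\le c^2n^{-1/m}$. If also $N\le cd/n^{1/m}$, the right side is at most $1/2$ for small $c$. Pinsker's inequality completes the proof. ∎
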